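\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\net}{\mathcal{C}_\varepsilon}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ii}{\mathrm{i}}

\title{NEWMA under the null: a short proof of the limit law\\ with a single random feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distribution, in the absence of change, of the NEWMA detection statistic of Keriven, Garreau and Poli. Their main limit theorem states that the rescaled squared statistic converges to a weighted sum of chi-square variables. We give a short proof with no truncation, no tightness argument and no multivariate central limit theorem. The idea is to project the data on \emph{one} Gaussian direction and to compute a characteristic function in two ways. Given the data, it is the Laplace transform of the squared statistic. Given the direction, it belongs to a sum of independent real variables, whose limiting variance is the chi-square series itself. Two moments suffice, where the original statement asks for four. We also shorten the proof of the formula for the average run length.
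\end{abstract}

\section{Introduction}

An online change-point detector follows a statistic along a data stream and raises an alarm when it exceeds a threshold. To choose this threshold, one has to know how the statistic fluctuates when nothing changes. For their NEWMA algorithm, Keriven, Garreau and Poli answer this question with a limit theorem \cite[Th.~5]{KGP}, valid in feature spaces of any dimension, finite or not. In this paper, we show that this theorem reduces to a one-dimensional Taylor expansion.

\subsection{Framework: two averages in a Hilbert space}

Let $x_1,x_2,\ldots$ be i.i.d.\ samples from a distribution $\pi$ on $\RR^d$, and let $\Psi$ be a measurable map from $\RR^d$ to a real separable Hilbert space $\HH$. Given forgetting factors $0<\lambda<\Lambda<1$ and a fixed initial value $\z_0=\z_0'$, NEWMA updates
\begin{equation}\label{eq:newma}
\z_t=(1-\Lambda)\z_{t-1}+\Lambda\Psi(x_t),\qquad
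\z'_t=(1-\lambda)\z'_{t-1}+\lambda\Psi(x_t),
\end{equation}
and raises an alarm when $\norm{\z_t-\z'_t}\geq\tau$.

\subsection{The spectrum of the features}\label{sec:spectrum}

Suppose that $\E_\pi\norm{\Psi(x)}^2<\infty$, and set
\[
\mu=\E_\pi\Psi(x),\qquad X(x)=\Psi(x)-\mu,\qquad K(x,x')=\inner{X(x),X(x')}.
\]
The limit law is expressed through the eigenvalues of the kernel $K$ in $L^2(\pi)$. We recall where they come from. The covariance operator $\E_\pi[X\otimes X]$ is positive, with finite trace $\E_\pi\norm{X}^2$. It therefore has an orthonormal basis of eigenvectors $(e_\ell)$, with summable eigenvalues $\xi_\ell\geq0$. The coordinates $X_\ell(x)=\inner{X(x),e_\ell}$ satisfy
\begin{equation}\label{eq:coord}
\E_\pi X_\ell=0,\qquad \E_\pi X_\ell X_{\ell'}=\xi_\ell\,1_{\ell=\ell'},\qquad K(x,x')=\sum_\ell X_\ell(x)X_\ell(x').
\end{equation}
Those with $\xi_\ell=0$ vanish almost surely. For the others, the functions $\psi_\ell=X_\ell/\sqrt{\xi_\ell}$ are orthonormal in $L^2(\pi)$, and $K=\sum_\ell\xi_\ell\,\psi_\ell\otimes\psi_\ell$. So the nonzero $\xi_\ell$ are the nonzero eigenvalues of $K$, with multiplicity, as in \cite{KGP}.

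\subsection{Contributions and outline}

Our main contribution is a new proof that $\lambda^{-1}\norm{\z_t-\z'_t}^2$ converges in law to a multiple of $\sum_\ell\xi_\ell W_\ell^2$, where the $W_\ell$ are independent standard normal variables. Sec.~\ref{sec:related} reviews the existing routes to this result. In Sec.~\ref{sec:idea}, we present the identity on which our proof rests. In Sec.~\ref{sec:thres}, we state the limit theorem, and then the other theorem of \cite{KGP}, on the average run length. Complete proofs are in App.~\ref{app:proofs}. They use no result of \cite{KGP}, and the three textbook facts they need are stated in App.~\ref{app:third}.

\section{Related Work}\label{sec:related}

The proof in \cite{KGP} adapts the classical treatment of degenerate $U$-statistics \cite[Sec.~5.5.2]{Serfling}. It cuts the expansion of $K$ after $k$ terms and applies the multivariate Lindeberg theorem to them. It then bounds the remainder of the statistic uniformly in $\lambda$, bounds the remainder of the limit, and exchanges the limits in $k$ and $\lambda$. For positive semi-definite kernels the remainders can be handled more cheaply, under the sole moment condition $\E K(x,x)<\infty$; see Leucht and Neumann \cite{LN} for unweighted statistics. Zhou \cite{Zhou} studies weighted $V$-statistics of dependent data through a Fourier representation of the kernel. More recently, Jiang and Bodenham \cite[Th.~1]{JB} obtain a chi-square series under two moments, for a single average that forgets less and less over time.

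The shortest derivation we know of applies a central limit theorem in Hilbert space \cite{Varadhan,KS} and then takes the squared norm. This already gives the result under two moments, so the weaker assumption is not our point. However, the work has only moved into the cited theorem, whose usual proof again combines finite-dimensional convergence with a uniform bound on the remaining coordinates. One can also replace the summands one at a time by Gaussian vectors, as in the Berry--Esseen theory in Hilbert space \cite{KK,BGPR}. This calls for Gaussian vectors in $\HH$ with matching covariance, smooth test functions on $\HH$, and estimates of their Taylor remainders. Our proof needs none of these steps. It keeps only the scalar computation behind every central limit theorem, and it passes from $\RR$ to $\HH$ by an exact identity, so that there is only one limit to take.

The Gaussian formula that we use is old. It is known in physics as the Hubbard--Stratonovich transformation \cite{Hubbard}, and it defines the random Fourier features of the Gaussian kernel \cite{RR}. Gaussian averages of characteristic functionals are a classical tool for tightness in Hilbert space \cite[Ch.~VI]{Parthasarathy}, and are also used for rates of convergence on balls \cite{BGPR}. Closest in spirit is Khoshnevisan's proof of Schoenberg's theorem \cite{Khoshnevisan}, which evaluates a Gaussian expectation in two ways and concludes by dominated convergence. What we add is the observation that this device proves the whole NEWMA limit theorem, including the identification of the limit.

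\section{Proposed argument}\label{sec:idea}

Usually, the variables $W_\ell$ appear at the end of the proof, as limits of the coordinates of the statistic. We draw them \emph{at the start}, independently of the samples, and use them to build one real random feature. Define
\begin{equation}\label{eq:feature}
f_W(x)=\sum_\ell W_\ell X_\ell(x),\qquad
\varphi_W(v)=\int e^{\ii v f_W(x)}\,\mathrm{d}\pi(x),\qquad
Q=\sum_\ell \xi_\ell W_\ell^2 .
\end{equation}
In finite dimension, $f_W(x)$ is just the inner product of $X(x)$ with a standard Gaussian vector. The next proposition is proved in App.~\ref{app:identity}.

\begin{proposition}[\textbf{Rewriting the Laplace transform}]\label{prop:identity}
Assume that $\E_\pi\norm{\Psi(x)}^2<\infty$. For almost every $W$, the function $f_W$ has mean $0$ and variance $Q<\infty$ under $\pi$. Moreover, for any real numbers $u,w_1,\ldots,w_t$, the sum $S=\sum_{j=1}^t w_jX(x_j)$ satisfies
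\begin{equation}\label{eq:identity}
\E\, e^{-u^2\norm{S}^2/2}=\E_W\prod_{j=1}^t\varphi_W(uw_j).
\end{equation}
\end{proposition}

The right-hand side involves only characteristic functions on the real line. When the weights are small, each factor is close to $e^{-u^2w_j^2Q/2}$, and the Laplace transform of $(\sum_jw_j^2)\,Q$ appears. Since the product is bounded by $1$, this approximation is needed only for each fixed $W$, with no uniformity.

\section{Calibrating the threshold}\label{sec:thres}

\subsection{Limit law of the statistic}

We can now state the main theorem, which is proved in App.~\ref{app:limit}.

\begin{theorem}[\textbf{Limit law under the null}]\label{thm:limit}
Assume that $\E_\pi\norm{\Psi(x)}^2<\infty$. Fix $c>1$, set $\Lambda=c\lambda$, and let $\lambda\to0$ and $t\to\infty$ in such a way that $(1-\lambda)^t=o(\sqrt\lambda)$. Then
\[
\frac1\lambda\norm{\z_t-\z'_t}^2\xrightarrow{\ \mathcal L\ }G\sum_{\ell}\xi_\ell W_\ell^2,
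\qquad\text{where } G=\frac{(1-c)^2}{2(1+c)} .
\]
\end{theorem}

This contains \cite[Th.~5]{KGP}. That theorem assumes a finite fourth moment and $t\geq\frac2\lambda\log\frac1\lambda$, and the latter condition gives $(1-\lambda)^t\leq e^{-\lambda t}\leq\lambda^2$.

\begin{remark}
Complex features are covered by viewing $\HH$ as a real space with inner product $\operatorname{Re}\inner{\cdot,\cdot}$, which leaves the statistic unchanged. The theorem has to be read in this way. Indeed, for $\Psi(x)=e^{\ii x}$ and $\pi$ uniform on $[0,2\pi]$, the Hermitian kernel has the single nonzero eigenvalue $1$, whereas the limit is $G(W_1^2+W_2^2)/2$.
\end{remark}

\subsection{Average run length}

The threshold can also be chosen from the mean of the first alarm time $T=\inf\{t\geq1:\norm{\z_t-\z'_t}\geq\tau\}$. Following the Markov chain method of \cite{Fu}, this mean is expressed in \cite{KGP} through a discretization of the algorithm. We give a single statement for the two versions found there.

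Let $\HH=\RR^m$, and fix $\lambda$, $\Lambda$ and $\tau>0$. Write \eqref{eq:newma} as $\vv_t=U(\vv_{t-1},x_t)$, where $\vv_t=(\z_t,\z'_t)$. Equip $\HH^2$ with the norm $\norm{\z}+\norm{\z'}$, and let $V=\{(\z,\z'):\norm{\z-\z'}<\tau\}$. A \emph{discretization} consists, for each small $\varepsilon>0$, of a finite set $\net\subset\HH^2$, a first state $\vv_0^\varepsilon\in\net\cap V$ and a measurable rounding map $P_\varepsilon:\HH^2\to\HH^2$. We require that $\vv_0^\varepsilon\to\vv_0$ and that, for every bounded set $\mathcal B$ and all small enough $\varepsilon$,
\begin{equation}\label{eq:round}
P_\varepsilon(\vv)\in\net\quad\text{and}\quad\norm{P_\varepsilon(\vv)-\vv}\leq\varepsilon\qquad\text{for all }\vv\in\mathcal B .
\end{equation}
Let $\mathbf A_\varepsilon$ be the matrix with entries $\PP_{x\sim\pi}\big(P_\varepsilon(U(\vu,x))=\vu'\big)$, indexed by $\vu,\vu'\in\net\cap V$. Let $\mathbf e_1$ be the indicator vector of the first state, and $\mathbf 1$ the vector of ones.

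\begin{theorem}[\textbf{Run length formula}]\label{thm:arl}
Assume that $\Psi(x)$ has a Lebesgue density when $x\sim\pi$. For every discretization and every $n\geq1$, we have $\mathbf e_1^\top\mathbf A_\varepsilon^n\mathbf 1\to\PP(T>n)$ as $\varepsilon\to0$. Consequently,
\[
\E\,T=1+\sum_{n\geq1}\lim_{\varepsilon\to0}\mathbf e_1^\top\mathbf A_\varepsilon^n\mathbf 1 .
\]
The same holds if $V$ is replaced by its closure.
\end{theorem}

To recover \cite[Th.~6]{KGP}, take for $\net$ an $\varepsilon$-net of the ball of radius $1/\varepsilon$ with first state $\vv_0$, and for $P_\varepsilon$ the nearest-point map. To recover \cite[Th.~4]{KGP}, where $m=1$, let $P_\varepsilon$ round both coordinates to the lattice $a_i=(i-1)\varepsilon-1/\varepsilon$, $i\in\mathbb Z$. Take $\net=\{a_1,\ldots,a_M\}^2$ with $M=\lceil2/\varepsilon^2\rceil$, use the closure of $V$, and let the first state be $P_\varepsilon(\vv_0)$, a choice that is implicit there. The entry of $\mathbf A_\varepsilon$ from $(a,b)$ to $(a',b')$ is then the probability that $\Psi(x)$ lies in both of the intervals with endpoints
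\[
\frac{a'-(1-\Lambda)a\pm\varepsilon/2}{\Lambda}\qquad\text{and}\qquad\frac{b'-(1-\lambda)b\pm\varepsilon/2}{\lambda},
\]
which is the entry given in that theorem.

The proof, in App.~\ref{app:arl}, keeps the idea of \cite{KGP} of running the exact and rounded recursions on the same samples. The gain here is more modest: we never stop the recursions, which removes the case analysis, and we use only property \eqref{eq:round} of the rounding.

\section{Conclusion and outlook}

We derived the null distribution of NEWMA from Fubini's theorem and a scalar Taylor expansion, by reading the chi-square series as the variance of a random feature. The proof uses only two properties of the weights, namely that they tend to zero uniformly and that the sum of their squares converges. It therefore also applies to a difference of two sliding windows. It gives no rate for the convergence of quantiles, and it would be interesting to see whether \eqref{eq:identity} leads to one by equally simple means.

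\appendix

\section{Proofs}\label{app:proofs}

\subsection{The Laplace transform (Prop.~\ref{prop:identity})}\label{app:identity}

For fixed $x$, the terms of the series $f_W(x)$ are independent and centered, and their variances add up to $\norm{X(x)}^2$. By Lemma~\ref{lem:series}, the series converges for almost every $W$. Setting $f_W(x)=0$ wherever it diverges gives a measurable function of $(W,x)$. Let $L=\sum_{j}w_jf_W(x_j)$. We compute $\E e^{\ii uL}$ in two ways, by Fubini's theorem.

\paragraph{Given the samples.} The variable $L=\sum_\ell W_\ell\inner{S,e_\ell}$ is centered Gaussian with variance $\norm{S}^2$. So $\E e^{\ii uL}$ is the left-hand side of \eqref{eq:identity}.

\paragraph{Given $W$.} The $f_W(x_j)$ are independent, with characteristic function $\varphi_W$. So $\E e^{\ii uL}$ is the right-hand side of \eqref{eq:identity}.

\medskip
It remains to find the mean and variance of $f_W$. For almost every $W$, the series converges $\pi$-almost everywhere, and $Q<\infty$ because $\E Q=\sum_\ell\xi_\ell<\infty$. By \eqref{eq:coord}, the terms $W_\ell X_\ell$ are centered and orthogonal in $L^2(\pi)$, and their squared norms add up to $Q$. The series thus also converges in $L^2(\pi)$, necessarily to $f_W$, which has mean $0$ and variance $Q$. \qed

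\subsection{The limit law (Th.~\ref{thm:limit})}\label{app:limit}

All limits are taken along an arbitrary sequence of pairs $(\lambda,t)$ as in the statement.

\paragraph{Step 1: the weights.} Subtracting $\mu$ from \eqref{eq:newma} and iterating gives $(\z_t-\z'_t)/\sqrt\lambda=S+r$, where $S=\sum_{j=1}^tw_jX(x_j)$ and
\[
w_j=\sqrt\lambda\,\big[c(1-c\lambda)^{t-j}-(1-\lambda)^{t-j}\big],\qquad
r=\frac{(1-c\lambda)^t-(1-\lambda)^t}{\sqrt\lambda}\,(\z_0-\mu).
\]
We have $\max_j\abs{w_j}\leq c\sqrt\lambda\to0$, and $r\to0$ by the assumption on $t$. For $a,b\in\{1,c\}$,
\[
\lambda\sum_{k=0}^{t-1}(1-a\lambda)^k(1-b\lambda)^k=\frac{1-(1-a\lambda)^t(1-b\lambda)^t}{a+b-ab\lambda}\longrightarrow\frac1{a+b}.
\]
Hence $\sum_jw_j^2\to\frac c2-\frac{2c}{1+c}+\frac12=G$.

\paragraph{Step 2: the limit.} Fix $u\in\RR$, and fix $W$ such that $f_W$ has mean $0$ and variance $Q<\infty$. By Lemma~\ref{lem:taylor}, $\varphi_W(v)=\exp\big(-v^2Q/2+o(v^2)\big)$ as $v\to0$. Since $\max_j\abs{w_j}\to0$,
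\[
\prod_{j=1}^t\varphi_W(uw_j)=\exp\Big(-\frac{u^2}{2}\big(Q+o(1)\big)\sum_{j=1}^tw_j^2\Big)\longrightarrow e^{-u^2GQ/2}.
\]
This holds for almost every $W$, and the product has modulus at most $1$. By \eqref{eq:identity} and dominated convergence,
\[
\E\,e^{-u^2\norm{S}^2/2}\longrightarrow\E\,e^{-u^2GQ/2}.
\]
The function $s\mapsto e^{-u^2s^2/2}$ is Lipschitz and $r\to0$, so the same limit holds with $S+r$ in place of $S$. As $u$ is arbitrary, Lemma~\ref{lem:laplace} shows that $\norm{S+r}^2$ converges in law to $GQ$. \qed

\subsection{The run length (Th.~\ref{thm:arl})}\label{app:arl}

Define $\vv_t^\varepsilon=P_\varepsilon\big(U(\vv^\varepsilon_{t-1},x_t)\big)$ for all $t\geq1$, regardless of alarms. This is a Markov chain, and expanding the matrix power as a sum over paths gives
\begin{equation}\label{eq:paths}
\mathbf e_1^\top\mathbf A_\varepsilon^n\mathbf 1=\PP\big(\vv_1^\varepsilon,\ldots,\vv_n^\varepsilon\in\net\cap V\big).
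\end{equation}
Fix the samples and let $\varepsilon\to0$. If $\vv^\varepsilon_{t-1}\to\vv_{t-1}$, then $U(\vv^\varepsilon_{t-1},x_t)\to\vv_t$ by continuity. By \eqref{eq:round}, it follows that $\vv^\varepsilon_t\to\vv_t$ and that $\vv^\varepsilon_t\in\net$ for small $\varepsilon$. By induction, this holds for every $t$.

For $t\geq1$, the vector $\z_t-\z'_t$ is the sum of $(\Lambda-\lambda)\Psi(x_t)$ and a vector independent of $x_t$, so it has a density. Almost surely, therefore, no $\vv_t$ lies on the boundary $\{\norm{\z-\z'}=\tau\}$ of $V$. The indicator of the event in \eqref{eq:paths} then converges to that of $\{\vv_1,\ldots,\vv_n\in V\}=\{T>n\}$, whether \eqref{eq:paths} is written with $V$ or with its closure. We conclude by dominated convergence and $\E T=1+\sum_{n\geq1}\PP(T>n)$. \qed

\section{Third-party results}\label{app:third}

Besides basic integration theory and the spectral theorem, which defines the $\xi_\ell$, we used the following facts.

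\begin{lemma}[\textbf{Random series} {\cite[Ch.~4]{Kallenberg}}]\label{lem:series}
A series of independent centered real random variables with summable variances converges almost surely and in $L^2$.
\end{lemma}

\begin{lemma}[\textbf{Taylor expansion} {\cite[Ch.~5]{Kallenberg}}]\label{lem:taylor}
If a real random variable $Z$ has mean $0$ and variance $q<\infty$, then $\E e^{\ii vZ}=1-qv^2/2+o(v^2)$ as $v\to0$.
\end{lemma}

\begin{lemma}[\textbf{Continuity of the Laplace transform} {\cite[Ch.~5]{Kallenberg}}]\label{lem:laplace}
Let $Y_n$ and $Y$ be random variables with values in $[0,\infty)$. If $\E e^{-sY_n}\to\E e^{-sY}$ for every $s\geq0$, then $Y_n$ converges in law to $Y$.
\end{lemma}

\end{document}
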